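\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\hs}{\widehat{\sigma}}

\begin{document}

\title{Uniform consistency of robust spline estimators in semi-functional
linear regression: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Boente, Salibi\'an-Barrera and Vena (2020) states that
spline $MM$-estimators for the semi-functional linear model are strongly
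consistent in the supremum norm. We prove this theorem, exactly as stated, in a
few lines, by showing that no distribution satisfies its non-degeneracy
assumption. That assumption cannot simply be deleted, or restricted to non-zero
slopes: the conclusion then fails even for Brownian covariates and normal
errors. We therefore replace it by a quantitative condition that can be
satisfied. For continuously differentiable losses, we derive uniform
consistency and almost sure rates from two elementary lemmas, with no
compactness, bracketing or peeling argument. The quantity in the new condition
also yields a necessary condition for consistency.
\end{abstract}

\noindent\textbf{Keywords:} $B$-splines; Functional regression; Ill-posedness;
$MM$-estimators

\noindent\textbf{AMS Subject Classification:} 62G35; 62G20

\section{Introduction}

Regression on a curve is an inverse problem. Two slope functions can be far
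apart and give nearly the same predictions, so an estimator may predict well
without being close to the true slope. This matters in the semi-functional
linear model, where a scalar response depends linearly on a random curve and
nonparametrically on a real covariate.

Spline estimators for this model were studied by Zhou and Chen (2012) and Huang
\textsl{et al.} (2015). To resist high-leverage outliers, Boente,
Salibi\'an-Barrera and Vena (2020), from now on BSV, combined splines with the
$MM$-estimators of Yohai (1987). Their main result, Theorem 3.1, asserts that
both components are estimated uniformly with probability one. The argument
passes through four lemmas, an external covering bound and two compactness
steps, and a further bracketing and peeling argument gives rates. Boente and
Mart\'{\i}nez (2021) follow the same scheme for additive models, while
Kalogridis and Van Aelst (2023) study penalized estimators of a functional
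slope.

We first show that the theorem of BSV has a very short proof. Its assumption
\textbf{C5} bounds, by a constant smaller than one, the probability that any
non-zero regression function vanishes. A smooth bump with small support violates
this bound whatever the law of the covariates. The theorem is thus true in full,
but vacuously. We are not aware that this has been noticed before.

It is natural to hope that the conclusion holds for the designs that \textbf{C5}
was meant to describe, such as Gaussian curves with an injective covariance
operator. In general it does not, as our counterexamples show, so a theorem that
applies to actual models needs a different hypothesis. We give one, with a
direct proof. The estimators always converge, at an explicit rate, in a
truncated prediction distance. They converge uniformly when this rate is faster
than $\kappa_n$, the smallest truncated prediction effect of a spline of norm
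one. With normal errors, they fail to do so unless $\sqrt n\,\kappa_n\to\infty$.

The techniques have known sources. Lemma \ref{lem:risk} is a quantitative form
of Lemma 3.1 in Yohai (1987), and it is used to verify the Bernstein condition
of Bartlett and Mendelson (2006). Lemma \ref{lem:dev} combines the ghost sample
of Vapnik and Chervonenkis (1971) with an exponential moment and a negative
quadratic term; for such arguments see Catoni (2007), Lecu\'e and Rigollet
(2014), Liang \textsl{et al.} (2015) and Kanade \textsl{et al.} (2022). Bounds
in a bounded loss that hold for every design were obtained, for other
estimators, by Baraud and Birg\'e (2018). The number $1/\kappa_n$ is a variant
of the sieve measure of ill-posedness of Blundell \textsl{et al.} (2007), and
the negative result uses the two-point method of Le Cam (1973).

Section \ref{sec:model} recalls the estimators and Section \ref{sec:cons} states
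the results. Section \ref{sec:ex} treats two Gaussian examples and Section
\ref{sec:concl} concludes. The proofs are in the Appendix. Labels and numbers
quoted from BSV refer to its arXiv version.

\section{Model and estimators}\label{sec:model}

For a pair of functions $\theta=(\beta,\eta)$ on $[0,1]$, write
\[
f_\theta=f_\theta(X,z)=\langle X,\beta\rangle+\eta(z),\qquad
\|\theta\|_\infty=\|\beta\|_\infty+\|\eta\|_\infty ,
\]
where $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm
of $L^2(0,1)$. We observe independent copies $(y_i,X_i,z_i)$, $1\le i\le n$, of
$(y,X,z)\in\R\times L^2(0,1)\times[0,1]$, with
\[
y=f_{\theta_0}(X,z)+\sigma_0\,\epsilon .
\]
Here $\theta_0=(\beta_0,\eta_0)$, $\sigma_0>0$ and $\epsilon$ is independent of
$(X,z)$.

Let $\Sn$ be the product of two spaces of splines of order $\ell$, with
dimensions $p_1$ and $p_2$, and put $p=p_1+p_2$. Given a bounded loss $\rho$,
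define
\[
M_n(\theta,\sigma)=\frac1n\sum_{i=1}^n
\rho\Big(\frac{y_i-f_\theta(X_i,z_i)}{\sigma}\Big),\qquad
M(\theta,\sigma)=\E M_n(\theta,\sigma).
\]
The estimators are computed in two steps. With $\rho=\rho_0$ and
$b=\E\rho_0(\epsilon)$, let $s_n(\theta)$ solve $M_n(\theta,s)=b(1-p/n)$, and
set $\hs=\inf_{\theta\in\Sn}s_n(\theta)$. Then, with $\rho=\rho_1$, let
$\hth=(\widehat\beta,\widehat\eta)$ be any minimizer of $M_n(\cdot,\hs)$ over
$\Sn$. Unless we say otherwise, $\rho=\rho_1$.

Under \textbf{R1} below, minimizers exist. Indeed, take a minimizing sequence
along which every residual converges in $[-\infty,\infty]$. The finite limits
are attained simultaneously at some $\theta\in\Sn$, because affine subspaces are
closed, and the remaining terms of the sum tend to their largest possible value.

Prediction effects will be measured by
\[
\pi(\theta)=\big(\E f_\theta^2\big)^{1/2}
\qquad\text{and}\qquad
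d(\theta)=\big(\E\min\{f_\theta^2,1\}\big)^{1/2}.
\]
These expectations are over $(X,z)$ only, also when $\theta$ is random. Both
$\pi$ and $d$ satisfy the triangle inequality. The symbols $\lesssim$, $\gtrsim$
and $\asymp$ hide positive constants that do not depend on $n$ or on the
variables in the formula.

\section{Consistency results}\label{sec:cons}

Let $\mathcal L_r$ be the set of functions in $C^r[0,1]$ whose $r$-th derivative
is Lipschitz. The assumptions of BSV are the following.

\begin{itemize}
\item[\textbf{R1}] $\rho$ is even, continuous and non-decreasing on
$[0,\infty)$, with $\rho(0)=0$ and $\sup\rho=1$. It increases strictly on
$\{u\ge0:\rho(u)<1\}$.
\item[\textbf{R2}] $\psi=\rho'$ exists, and $\psi(u)$ and $u\psi(u)$ are
bounded.
\item[\textbf{C1}] $\epsilon$ has an even density $g_0:\R\to[0,\infty)$, which
is non-increasing on $[0,\infty)$ and strictly decreasing on some interval
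$[0,a]$, $a>0$.
\item[\textbf{C2}] For almost all $z_0$,
$\Prob(\langle X,\beta\rangle=a\mid z=z_0)<1$ for every non-zero
$(\beta,a)\in L^2(0,1)\times\R$.
\item[\textbf{C3}] $\beta_0,\eta_0\in\mathcal L_r$, where $1\le r\le\ell-2$.
\item[\textbf{C4}] $p_1\asymp p_2\asymp n^\nu$ with $0<\nu<1/(2r)$, and the knot
spacings have uniformly bounded ratios. (BSV write $O(n^\nu)$, and use it as an
exact order.)
\item[\textbf{C5}] For some $0<c<1$, $\Prob(f_\theta=0)<c$ for every non-zero
$\theta\in\mathcal L_1\times\mathcal L_1$.
\item[\textbf{C6}] There are $\epsilon_0,C_0>0$ and a neighbourhood of
$\sigma_0$, not depending on $n$, such that
$M(\theta,\sigma)-M(\theta_0,\sigma)\ge C_0\pi^2(\theta-\theta_0)$ for $\sigma$
in that neighbourhood and $\theta\in\Sn$ with
$\|\theta-\theta_0\|_\infty\le\epsilon_0$.
\end{itemize}

We begin with the main theorem of BSV.

\begin{theorem}\label{thm:bsv}
Let $\rho_1$ satisfy \textbf{R1} and \textbf{R2}, with
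$M(\theta_0,\sigma_0)<1$. Suppose that \textbf{C1}--\textbf{C4} hold, that
\textbf{C5} holds with $c<1-M(\theta_0,\sigma_0)$, that $\E\|X\|^2<\infty$ and
that $\hs\to\sigma_0$ almost surely. Then $\|\hth-\theta_0\|_\infty\to0$ almost
surely.
\end{theorem}

The proof consists in showing that \textbf{C5} never holds. It therefore also
covers Corollary 3.1 and Theorem 3.2 of BSV, which assume \textbf{C5}. To obtain
a statement that applies to actual models, define
\[
\delta_n=\sqrt{\frac{p\log n}{n}}+p^{-(r+1)},\qquad
\kappa_n=\min\{d(h):h\in\Sn,\ \|h\|_\infty=1\},
\]
and replace \textbf{C2} and \textbf{C5} by
\begin{itemize}
\item[\textbf{C5}$'$] $\delta_n=o(\kappa_n)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\rho_1$ satisfy \textbf{R1} and \textbf{R2}. Suppose that \textbf{C1},
\textbf{C3} and \textbf{C4} hold, that $\E\|X\|^2<\infty$ and that
$\hs\to\sigma_0$ almost surely. Suppose also that $\psi$ is continuous or that
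\textbf{C6} holds. Then, almost surely and for every choice of minimizers:
\begin{itemize}
\item[a)] $d(\hth-\theta_0)=O(\delta_n)$ and
$M(\hth,\hs)-M(\theta_0,\hs)=O(\delta_n^2)$;
\item[b)] under \textbf{C5}$'$,
$\|\hth-\theta_0\|_\infty=O(\delta_n/\kappa_n)\to0$.
\end{itemize}
\end{theorem}

The hypothesis on $\hs$ is verified in Proposition 3.1 of BSV. Our examples need
it, so we reprove it from the same two lemmas.

\begin{proposition}\label{prop:scale}
If $\rho_0$ satisfies \textbf{R1} and \textbf{R2}, and \textbf{C1}, \textbf{C3}
and \textbf{C4} hold, then $\hs\to\sigma_0$ almost surely.
\end{proposition}

\subsection{Rates of consistency}

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, assume one of the following:
\begin{itemize}
\item[a)] \textbf{C5}$'$ and \textbf{C6} hold;
\item[b)] $\E f_h^4\le K_n\pi^4(h)$ for all $h\in\Sn$, where
$K_n\delta_n^2\to0$.
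\end{itemize}
Then $\pi(\hth-\theta_0)=O(\delta_n)$ almost surely. In particular,
$\gamma_n\pi(\hth-\theta_0)=O(1)$ almost surely whenever $\gamma_n\ge1$,
$\gamma_n=O(n^{r\nu})$ and $\gamma_n\sqrt{\log\gamma_n}=O(n^{(1-\nu)/2})$.
\end{corollary}

Case a) gives Theorem 3.2 of BSV with \textbf{C5}$'$ in place of \textbf{C5},
and with an almost sure bound in place of a bound in probability. Case b) does
not rely on uniform consistency.

\subsection{Comments on the assumptions}

Some lower bound on $\kappa_n$ is unavoidable.

\begin{proposition}\label{prop:nec}
Let $\rho_1$ satisfy \textbf{R1}, let $\epsilon\sim N(0,1)$, and suppose that
$\liminf n\kappa_n^2<\infty$. Then the probability that all minimizers satisfy
$\|\hth-\theta_0\|_\infty<1/2$ does not tend to one. If the minimizer is unique,
or is selected by a regression equivariant rule, then
$\|\hth-\theta_0\|_\infty$ does not converge to zero in probability.
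\end{proposition}

BSV state that \textbf{C5} holds when the conditional covariance operator of $X$
given $z$ is injective. This overlooks the pairs $(0,\eta)$. Condition
\textbf{C7} in the preprint of Boente and Mart\'{\i}nez (2021) has the same
defect, as a bump with integral zero shows.

Excluding these pairs does not rescue the argument of BSV. Their Lemma A.1.4
treats the unit sphere of the norm of $\mathcal L_1$ as compact for uniform
convergence. That sphere is not closed, since the normalized functions
$\sin(kt)$ tend uniformly to zero. The next section shows that the conclusion
itself can fail.

\section{Two Gaussian examples}\label{sec:ex}

Let $X$, $z$ and $\epsilon$ be independent, with $z$ uniform on $[0,1]$ and
$\epsilon\sim N(0,1)$. Use Tukey's bisquare losses, which satisfy \textbf{R1}
and \textbf{R2} and have continuous derivatives. Assume \textbf{C3} and
\textbf{C4}.

\begin{proposition}\label{prop:ex}
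\begin{itemize}
\item[a)] If $X$ is a standard Brownian motion, then $\kappa_n\asymp p^{-3/2}$.
Moreover, \textbf{C6} and condition b) of Corollary \ref{cor:rate} hold.
\item[b)] If $X$ is centred and Gaussian, and its covariance operator is
injective with eigenvalues $e^{-j}$, $j\ge1$, then $\kappa_n^2\le e^{-p_1}$.
\end{itemize}
\end{proposition}

In case a), $\delta_n/\kappa_n\asymp p^2\sqrt{(\log n)/n}+p^{1/2-r}$. Hence
\textbf{C5}$'$ holds, and the estimators are uniformly consistent, when
$\nu<1/4$. For $r\ge2$ this is the whole range allowed by \textbf{C4}. For $r=1$
and $1/3\le\nu<1/2$, however, $n\kappa_n^2$ is bounded and uniform consistency
fails by Proposition \ref{prop:nec}. This includes the choice $\nu=1/(2r+1)$
singled out by BSV. The prediction rate $\delta_n$ holds throughout. In case b),
uniform consistency fails for every $r$ and $\nu$.

Both examples satisfy all hypotheses of Theorem \ref{thm:bsv} except
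\textbf{C5}, and in both $\Prob(f_\theta=0)=0$ whenever $\beta\ne0$. Thus the
theorem becomes false if \textbf{C5} is deleted, restricted to $\beta\ne0$, or
replaced by injectivity of the conditional covariance operator.

\section{Conclusion}\label{sec:concl}

The uniform consistency theorem of BSV holds as stated because its hypotheses
cannot be met, and its natural qualitative repairs are false. Theorem
\ref{thm:main} recovers its conclusion at the price of the quantitative
condition \textbf{C5}$'$ and either continuity of $\psi$ or \textbf{C6}. Our
sufficient and necessary conditions do not coincide. For Brownian covariates
with $r=1$, we leave the range $1/4\le\nu<1/3$ undecided.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:bsv}}

Let $0<c<1$ and take an integer $k\ge1/(1-c)$. One of the $k$ disjoint intervals
$((j-1)/k,\,j/k)$, say $I$, has $\Prob(z\in I)\le1/k$. Let $\eta\neq0$ be a
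smooth function that vanishes outside $I$. Then $\theta=(0,\eta)$ is a non-zero
element of $\mathcal L_1\times\mathcal L_1$, and
\[
\Prob(f_\theta=0)\ge\Prob(z\notin I)\ge1-1/k\ge c .
\]
So \textbf{C5} fails for every law of $(X,z)$, and the theorem follows. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:scale}}

We use two textbook facts.

First, if $v\in C^r[0,1]$, $r<\ell$ and the largest knot spacing is $t$, then
some spline of order $\ell$ is within $A_\ell\,t^r\omega(v^{(r)},t)$ of $v$ in
the supremum norm, where $\omega$ is the modulus of continuity (de Boor, 2001,
Chapter XII). So \textbf{C3} and \textbf{C4} provide a non-random
$\tth=\tth_n\in\Sn$ with $\|\tth-\theta_0\|_\infty\lesssim p^{-(r+1)}$. When
$\E\|X\|^2<\infty$, it follows that
\begin{equation}\label{eq:approx}
d(\tth-\theta_0)\le\pi(\tth-\theta_0)\lesssim\|\tth-\theta_0\|_\infty
\lesssim\delta_n .
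\end{equation}

Second, the complement of $m$ hyperplanes in $\R^k$ has at most
$\sum_{j\le k}\binom mj\le(m+1)^k$ components (Matou\v{s}ek, 2002, Section 6.1).
Hence $m$ strict affine inequalities on $\R^k$ have at most $(m+1)^k$ patterns
of truth values: after tightening the inequalities slightly, each pattern occurs
on such a component.

Put $\xi=\sigma_0\epsilon$ and $\rho_\sigma(u)=\rho(u/\sigma)$, and define
\[
L_{\theta,\sigma}=\rho_\sigma(y-f_\theta)-\rho_\sigma(y-f_{\theta_0}),\qquad
\Delta_\sigma(u)=\E\,[\rho_\sigma(\xi-u)-\rho_\sigma(\xi)] .
\]
Write $P$ for the law of $(y,X,z)$ and $P_n$ for the empirical measure. By
independence,
\begin{equation}\label{eq:excess}
PL_{\theta,\sigma}=M(\theta,\sigma)-M(\theta_0,\sigma)
=\E\,\Delta_\sigma(f_{\theta-\theta_0}).
\end{equation}

\begin{lemma}\label{lem:risk}
Assume \textbf{R1}, \textbf{R2} and \textbf{C1}.
\begin{itemize}
\item[a)] $0\le\Delta_\sigma(u)\lesssim\min\{u^2,1\}$, uniformly for $\sigma$ in
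compact subsets of $(0,\infty)$.
\item[b)] Suppose that $\psi$ is continuous, or that \textbf{C6} and
\eqref{eq:approx} hold. Then $\Delta_\sigma(u)\gtrsim\min\{u^2,1\}$ for $\sigma$
in a compact neighbourhood $\V\subset(0,\infty)$ of $\sigma_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be the density of $\xi$. The function $\Delta_\sigma$ is even, at most
$1$, and zero at $0$. As $\rho_\sigma'$ is bounded and odd, and $g$ is even,
\[
\Delta_\sigma'(u)=\int_0^\infty\rho_\sigma'(s)\,[g(s-u)-g(s+u)]\,ds .
\]
For $u\ge0$ both factors are non-negative, and the bracket integrates to
$\int_{-u}^ug\le2g(0)u$. Thus $0\le\Delta_\sigma'(u)\lesssim u$, which proves
a). Since $\Delta_\sigma$ is non-decreasing on $[0,\infty)$, it is enough to
prove b) for small $u\ge0$.

Let $\psi$ be continuous. By \textbf{R1}, it is positive at some points
arbitrarily close to $0$. So we can choose $0<s_1<s_2$, $m>0$ and $\V$ such that
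$g$ decreases strictly on $[0,s_2]$ and $\rho_\sigma'\ge m$ on $[s_1,s_2]$ for
all $\sigma\in\V$. For $0\le u\le u_0=(s_2-s_1)/3$,
\[
\Delta_\sigma'(u)\ge m\Big(\int_{s_1-u}^{s_1+u}g-\int_{s_2-u}^{s_2+u}g\Big)
\ge2mu\,[g(s_1+u_0)-g(s_2-u_0)]\gtrsim u ,
\]
and we integrate. Under \textbf{C6}, apply that condition to
$\theta=\tth_n+(0,u)$ with $0\le u<\epsilon_0$. Letting $n\to\infty$ gives
$\Delta_\sigma(u)\ge C_0u^2$.
\end{proof}

\begin{lemma}\label{lem:dev}
Assume \textbf{R1}, and let $\tau=\tau_n\in(0,1/10]$ be non-random. There is an
absolute constant $A$ such that, almost surely, for all large $n$, every
$L=L_{\theta,\sigma}$ with $\theta\in\Sn$ and $\sigma>0$ satisfies
\[
|P_nL-PL|\le10\,\tau\,PL^2+A\,\frac{p\log n}{n\tau}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(u,v)=v-u-10v^2$. If $|u|,|v|\le1/10$, then
$|\varphi(u,v)|\le|u|+2|v|$, and so $\varphi^2(u,v)\le5(u^2+v^2)$. Since
$e^t\le1+t+t^2$ for $|t|\le1$,
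\begin{equation}\label{eq:swap}
e^{\varphi(u,v)}+e^{\varphi(v,u)}\le2-10(u^2+v^2)+10(u^2+v^2)=2 .
\end{equation}
Let $Z_i=(y_i,X_i,z_i)$, let $Z_1',\dots,Z_n'$ be an independent copy of the
sample, and put
\[
T(L)=\sum_{i=1}^n\varphi\big(\tau L(Z_i),\tau L(Z_i')\big).
\]
By continuity in $(\theta,\sigma)$, the suprema below are measurable.

Fix the $2n$ points, and choose $q_k>0$ with $\rho(q_k)=k/n$ for $1\le k<n$. At
each point, consider the inequalities
\[
\pm(y-f_\theta)>\sigma q_k,\qquad \pm(y-f_{\theta_0})>\sigma q_k .
\]
There are at most $8n^2$ in all, and they are affine in
$(\theta,\sigma)\in\R^{p+1}$. So they have at most $N=(8n^2+1)^{p+1}$ patterns.
Two functions $L$ with the same pattern differ by at most $2/n$ at each of the
points. Their values of $T$ then differ by at most $8\tau<1$, because
$|\partial_u\varphi|+|\partial_v\varphi|\le4$. Choose one representative of each
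pattern.

Now exchange $Z_i$ and $Z_i'$ with probability $1/2$, independently over $i$.
This leaves the joint law of the two samples unchanged. By \eqref{eq:swap}, the
average of $e^{T(L)}$ over the exchanges is at most $1$ for each representative.
Hence $\E\sup_Le^{T(L)}\le eN$. Jensen's inequality, applied to the second
sample, gives
\[
\E\exp\Big\{n\tau\sup_L\big(PL-P_nL-10\tau PL^2\big)\Big\}\le eN .
\]
By Markov's inequality, the supremum exceeds $\log(eNn^2)/(n\tau)$ with
probability at most $n^{-2}$. The same argument applies to $-L$. Since
$\log(eNn^2)\le Ap\log n$ for $n\ge2$, the Borel--Cantelli lemma finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\sigma\in\V$. As $\rho$ is bounded and Lipschitz,
$|L_{\theta,\sigma}|\lesssim\min\{|f_{\theta-\theta_0}|,1\}$. Together with
\eqref{eq:excess} and Lemma \ref{lem:risk}, this gives
\begin{equation}\label{eq:bern}
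PL_{\theta,\sigma}^2\lesssim d^2(\theta-\theta_0)\asymp PL_{\theta,\sigma}.
\end{equation}
Choose a constant $\tau\le1/10$ such that
$10\tau PL_{\theta,\sigma}^2\le\frac12PL_{\theta,\sigma}$ for all $\theta$ and
all $\sigma\in\V$. Almost surely, $\hs\in\V$ for large $n$. Then Lemma
\ref{lem:dev} and the definition of $\hth$ yield
\[
\tfrac12PL_{\hth,\hs}-\frac{A}{\tau}\delta_n^2
\le P_nL_{\hth,\hs}\le P_nL_{\tth,\hs}
\le\tfrac32PL_{\tth,\hs}+\frac{A}{\tau}\delta_n^2 .
\]
By \eqref{eq:approx} and \eqref{eq:bern}, the right-hand side is
$O(\delta_n^2)$. Hence $d^2(\hth-\theta_0)\asymp PL_{\hth,\hs}=O(\delta_n^2)$,
which is a).

For b), note that $d(th)\ge\min\{t,1\}\,d(h)$ for every $h$ and $t\ge0$. Since
$\hth-\tth\in\Sn$,
\[
\kappa_n\min\{\|\hth-\tth\|_\infty,1\}\le d(\hth-\tth)
\le d(\hth-\theta_0)+d(\tth-\theta_0)=O(\delta_n).
\]
Under \textbf{C5}$'$, this gives $\|\hth-\tth\|_\infty=O(\delta_n/\kappa_n)$. We
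conclude by \eqref{eq:approx}, as $\kappa_n\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
Take $\rho=\rho_0$ and fix $\sigma>0$. Lemma \ref{lem:dev} with
$\tau=\sqrt{p\log n/n}$ shows that
$\sup_{\theta\in\Sn}|(P_n-P)L_{\theta,\sigma}|\to0$ almost surely. By Lemma
\ref{lem:risk}\,a) and dominated convergence,
$0\le\inf_{\theta\in\Sn}PL_{\theta,\sigma}\le PL_{\tth,\sigma}\to0$. The strong
law for $M_n(\theta_0,\sigma)$ then gives
\[
\inf_{\theta\in\Sn}M_n(\theta,\sigma)\to\E\rho_0(\xi/\sigma)
\quad\text{almost surely.}
\]
By \textbf{R1} and \textbf{C1}, the limit decreases strictly in $\sigma$, and it
equals $b$ at $\sigma_0$. If $\sigma<\sigma_0$, then eventually
$s_n(\theta)>\sigma$ for all $\theta\in\Sn$. If $\sigma>\sigma_0$, then
eventually $s_n(\theta)<\sigma$ for some $\theta\in\Sn$. Thus $\hs\to\sigma_0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

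In case a), Theorem \ref{thm:main}\,b) allows us to apply \textbf{C6} at
$(\hth,\hs)$ for large $n$. Theorem \ref{thm:main}\,a) then gives the rate.

For case b), the inequality $\min\{u^2,1\}\ge u^2-u^4/4$ implies that
\begin{equation}\label{eq:four}
d^2(h)\ge d^2(th)\ge t^2\pi^2(h)-\tfrac14t^4\,\E f_h^4,\qquad 0<t\le1 .
\end{equation}
Let $h=\hth-\tth$, so that $d(h)=O(\delta_n)$. If $K_n\pi^2(h)>2$, the choice
$t^2=2/(K_n\pi^2(h))$ gives $d^2(h)\ge1/K_n$, which is impossible for large $n$.
Otherwise, $t=1$ gives $\pi^2(h)\le2d^2(h)$. Now use \eqref{eq:approx}.

It remains to check that $\gamma_n\delta_n=O(1)$. Clearly
$\gamma_np^{-(r+1)}\to0$. Along the indices with $\gamma_n\le n^{1/8}$, we have
$\gamma_n\sqrt{p\log n/n}\to0$, because $\nu<1/2$. Along the others,
$\log n<8\log\gamma_n$, so the same quantity is bounded by hypothesis. \qed

\subsection{Proofs of Propositions \ref{prop:nec} and \ref{prop:ex}}

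\begin{proof}[Proof of Proposition \ref{prop:nec}]
Choose $h\in\Sn$ with $\|h\|_\infty=1$ and $d(h)=\kappa_n$. Let $Q_0$ and $Q_1$
be the laws of the sample under $\theta_0$ and $\theta_0+h$. Let $E_n$ be the
event that all minimizers are at distance less than $1/2$ from $\theta_0$.
Adding $f_h(X_i,z_i)$ to each response turns $Q_0$ into $Q_1$, leaves $\hs$
unchanged, and translates the non-empty set of minimizers by $h$. Hence
$Q_1(E_n)\le Q_0(E_n^c)$. Applying the Cauchy--Schwarz inequality on $E_n$ and
on $E_n^c$, we get
\[
\Big(\E\,e^{-f_h^2/(8\sigma_0^2)}\Big)^n=\int\sqrt{dQ_0\,dQ_1}
\le\sqrt{Q_1(E_n)}+\sqrt{Q_0(E_n^c)}\le2\sqrt{Q_0(E_n^c)} .
\]
Since $1-e^{-u^2/(8\sigma_0^2)}\lesssim\min\{u^2,1\}$, the left-hand side equals
$(1-O(\kappa_n^2))^n$. This stays away from zero along a subsequence, and so
does $Q_0(E_n^c)$. For an equivariant selection, the same proof applies with
$E_n=\{\|\hth-\theta_0\|_\infty<1/2\}$.
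\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
a) Let $h=(\beta,\eta)$ be a pair of continuous functions and put
$F(t)=\int_t^1\beta$. Then $\langle X,\beta\rangle\sim N(0,\|F\|^2)$, so
\begin{equation}\label{eq:bm}
\pi^2(h)=\|F\|^2+\|\eta\|^2,\qquad
\E f_h^4\le8\big(3\|F\|^4+\|\eta\|_\infty^2\|\eta\|^2\big).
\end{equation}
If $\|h\|_\infty\le1$, it follows that $\E f_h^4\le24\pi^2(h)$, and
\eqref{eq:four} with $t^2=1/12$ gives $d^2(h)\ge\pi^2(h)/24$. By
\eqref{eq:excess} and Lemma \ref{lem:risk}\,b), this proves \textbf{C6}.

Now let $h\in\Sn$. On each knot interval, which has length $\asymp1/p$, the
functions $F$ and $\eta$ are polynomials of degree at most $\ell$. Rescaling the
interval and using the equivalence of norms on these polynomials, we obtain
\[
\|\beta\|_\infty=\|F'\|_\infty\lesssim p^{3/2}\|F\|,\qquad
\|\eta\|_\infty\lesssim p^{1/2}\|\eta\| .
\]
Hence $d(h)\gtrsim\pi(h)\gtrsim p^{-3/2}$ when $\|h\|_\infty=1$. Also,
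\eqref{eq:bm} gives $\E f_h^4\lesssim p\,\pi^4(h)$ on $\Sn$, and
$p\,\delta_n^2\to0$ because $\nu<1/2$.

For the upper bound on $\kappa_n$, let $t_1\asymp1/p$ be the first interior knot
for the slope. Take $\beta(t)=(1-t/t_1)_+^{\ell-1}$ and $\eta=0$. Then
$\|h\|_\infty=1$, $|F|\le t_1$, and $F$ vanishes beyond $t_1$. So
$\kappa_n^2\le\|F\|^2\le t_1^3$.

b) A space of dimension $p_1$ contains some $\beta$ with $\|\beta\|_\infty=1$
that is orthogonal to the first $p_1-1$ eigenfunctions. For this $\beta$,
$\kappa_n^2\le\E\langle X,\beta\rangle^2\le e^{-p_1}\|\beta\|^2\le e^{-p_1}$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general
theory and applications. \textsl{Ann. Statist.} 46, 3767--3804.
\item Bartlett, P. L. and Mendelson, S. (2006). Empirical minimization.
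\textsl{Probab. Theory Related Fields} 135, 311--334.
\item Blundell, R., Chen, X. and Kristensen, D. (2007). Semi-nonparametric IV
estimation of shape-invariant Engel curves. \textsl{Econometrica} 75,
1613--1669.
\item Boente, G. and Mart\'{\i}nez, A. M. (2021). A robust spline approach in
partially linear additive models. arXiv:2107.12987.
\item Boente, G., Salibi\'an-Barrera, M. and Vena, P. (2020). Robust estimation
for semi-functional linear regression models. \textsl{Comput. Statist. Data
Anal.} 152, 107041. arXiv:2006.16156.
\item Catoni, O. (2007). \textsl{PAC-Bayesian Supervised Classification}. IMS
Lecture Notes 56.
\item de Boor, C. (2001). \textsl{A Practical Guide to Splines}, revised
edition. Springer.
\item Huang, L., Wang, H., Cui, H. and Wang, S. (2015). Sieve $M$-estimator for
a semi-functional linear model. \textsl{Sci. China Math.} 58, 2421--2434.
\item Kalogridis, I. and Van Aelst, S. (2023). Robust penalized estimators for
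functional linear regression. \textsl{J. Multivariate Anal.} 194, 105104.
\item Kanade, V., Rebeschini, P. and Va\v{s}kevi\v{c}ius, T. (2022). Exponential
tail local Rademacher complexity risk bounds without the Bernstein condition.
arXiv:2202.11461.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality
restrictions. \textsl{Ann. Statist.} 1, 38--53.
\item Lecu\'e, G. and Rigollet, P. (2014). Optimal learning with
$Q$-aggregation. \textsl{Ann. Statist.} 42, 211--224.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square
loss: localization through offset Rademacher complexity. arXiv:1502.06134.
\item Matou\v{s}ek, J. (2002). \textsl{Lectures on Discrete Geometry}. Springer.
\item Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence
of relative frequencies of events to their probabilities. \textsl{Theory Probab.
Appl.} 16, 264--280.
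\item Yohai, V. J. (1987). High breakdown-point and high efficiency robust
estimates for regression. \textsl{Ann. Statist.} 15, 642--656.
\item Zhou, J. and Chen, M. (2012). Spline estimators for semi-functional linear
model. \textsl{Statist. Probab. Lett.} 82, 505--513.
\end{list}

\end{document}
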